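# A Sharp Noise Threshold for Global Attitude-Feedback Tracking of Rigid Spacecraft

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much attitude noise is compatible with global tracking for a rigid spacecraft without an angular-velocity sensor. The inertia matrix and a time-varying disturbance torque are unknown. They obey known bounds, as do the desired rate and its derivative, and no torque limit is prescribed. The attitude reading may be wrong, in an arbitrary manner, by a rotation of angle up to $\varepsilon$. For every given $\bar\varepsilon<90^\circ$, one hybrid controller yields a global exponential input-to-state estimate for all $\varepsilon\le\bar\varepsilon$. The attitude error is eventually at most $\varepsilon$ plus a preassigned tolerance. With an exponentially decreasing sampling period, the rate error is ultimately $O(\sqrt\varepsilon)$, and exact readings give exponential tracking. These results are sharp among controllers that take their decisions at discrete instants. At $90^\circ$ none keeps the angular velocity bounded over the whole uncertainty class. None guarantees an ultimate attitude error below $\varepsilon$, and the order $\sqrt\varepsilon$ in the estimate cannot be improved. The controller is obtained by compactness arguments, and its constants are not explicit.

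## 1 Introduction

A spacecraft without gyros must derive its damping from attitude readings. The classical designs pass these readings through a filter [2,3]. Hysteresis switching [4] makes such designs global and prevents small noise from destroying their stability.

Espíndola and Tang [1] combine a filter, hysteresis and adaptation in a four-DOF Lagrangian framework. Their most general result (Theorem 11 of the arXiv version) asserts global asymptotic tracking from attitude measurements, with an unknown inertia and an unknown constant disturbance. Its gain condition uses bounds on the inertia, the disturbance and the desired motion. The theorem assumes exact readings and gives no convergence rate. Noise and time-varying disturbances are examined by simulation.

This paper keeps that prior information and asks how large the noise may be. The main difficulty is the angular velocity. Large noise can hide a fast tumble or imitate one. An inertia identified through such noise is not obviously reliable. Moreover, the momentum changes in the body frame during the time needed to observe it. The answer is nevertheless an exact threshold of $90^\circ$, independent of the size of the uncertainty.

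### 1.1 Related works

Adaptive quaternion tracking without velocity measurements goes back at least to [5]. Among hybrid velocity-free designs, [6] is semiglobal, [7] gives global finite-time tracking, and [8] gives global asymptotic tracking on $SO(3)$. The tracking laws of [7,8] use the inertia matrix. The recent position-feedback designs [9,10] treat uncertain mechanical systems, with exact measurements and with tuning that depends on the set of initial conditions.

The closest works on noise are [4], where sufficiently small noise is tolerated, and [11], which gives sufficient conditions for boundedness under a passivity-based output feedback. For general nonlinear systems, global stabilizability does not imply global robustness to sensor errors [12]. To our knowledge, the largest tolerable noise for gyro-free attitude tracking has not been determined, even for a known inertia.

Several ideas below are borrowed. The changes of scale follow the zooming method of quantized control [13]. Estimation by consistency with bounded errors is the set-membership approach, used for attitude in [14]. One input that distinguishes all pairs of systems is in the spirit of [15]. Large and oscillating inputs are standard in geometric control [16]. The local law and its analysis follow homogeneous sliding-mode design [17], with a filter of the kind used in [2,7]. The square-root lower bound adapts the argument for differentiators in [18]. The stability theorems of [1] are not used.

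### 1.2 Contributions

The following results hold under the known bounds of Assumption 1, with no prescribed torque limit.

1. A global exponential input-to-state estimate is proved for arbitrary noise up to any given level below $90^\circ$ and arbitrary bounded disturbances (Theorem 7). For exact readings and a decreasing sampling period, it gives exponential tracking without any excitation condition.
2. The attitude error is eventually at most the actual noise level plus a preassigned tolerance. The controller does not know the actual level.
3. The threshold, this attitude accuracy and the order of the rate estimate are optimal for the controllers defined in Section 4.1 (Theorem 9).

### 1.3 Organization

Section 2 gives the model and two properties of fast rotations. Section 3 constructs the open-loop maneuvers. Section 4 builds the controller in three stages, Section 5 proves the lower bounds, and Section 6 concludes. The lemmas are proved in the appendices.

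### 1.4 Notations

Vectors of $\mathbb R^3$ are identified with imaginary quaternions, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. For $q\in\mathcal S^3$, let $R(q)v=qvq^{-1}$. The rotation angle between two attitudes is
$$d(q,q')=2\arccos|\langle q,q'\rangle|\in[0,\pi].$$
It is a metric on attitudes and is invariant under left and right multiplication. The letter $C$ denotes constants that depend only on the design data.

## 2 Rotational Dynamics of a Rigid Body

Let $M$ be the inertia matrix, $\omega$ the angular velocity, $\Pi=M\omega$ the momentum, $\tau$ the control torque and $p$ the disturbance. The motion obeys
$$\dot q=\tfrac12 q\omega,\qquad \dot\Pi=f_M(\Pi)+\tau+p,\qquad f_M(\Pi):=\Pi\times M^{-1}\Pi. \tag{1}$$
The desired attitude satisfies $\dot q_d=\frac12q_d\omega_d$. The tracking errors are
$$e=q_d^{-1}q,\qquad \theta=d(e,1),\qquad \tilde\omega=\omega-R(e)^T\omega_d,$$
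so that $\dot e=\frac12e\tilde\omega$.

**Assumption 1.** For known positive constants $\underline m\le\bar m$, $\rho$ and $W$:

- $M$ is constant and belongs to $\mathcal M=\{M=M^T:\underline mI\le M\le\bar mI\}$;
- $p$ is measurable and $\|p\|\le\rho$;
- $\omega_d$ is Lipschitz, and $\|\omega_d\|,\|\dot\omega_d\|\le W$.

A *program* is a bounded measurable function $u:[0,T]\to\mathbb R^3$. Running it *at scale* $\lambda$ from time $t_0$ means applying $\tau(t)=\lambda^2u(\lambda(t-t_0))$. A motion is *free* if $\tau=p=0$. The following properties follow directly from (1).

**(P1)** One has $\frac{d}{dt}(R(q)\Pi)=R(q)(\tau+p)$. Hence $\|\Pi\|$ changes at rate at most $\|\tau+p\|$. Free motions also conserve $\Pi^TM^{-1}\Pi$.

**(P2)** For two motions,
$$\tfrac{d}{dt}(q'q^{-1})=\tfrac12q'(\omega'-\omega)q^{-1}. \tag{2}$$
Hence $d(q,q')$ and $2\arccos\langle q,q'\rangle$ change at rate at most $\|\omega'-\omega\|$.

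**(P3)** In the time $\lambda(t-t_0)$, the pair $(q,\Pi/\lambda)$ obeys (1) with input $(\tau+p)/\lambda^2$, and the desired rate becomes $\omega_d/\lambda$.

For a fixed program, solutions depend continuously on $M$, on the initial state and on small additive perturbations, uniformly on compact sets. In particular, take a sequence of motions and rescale each by the norm of its initial momentum. If the rescaled inputs tend to zero and the rescaled durations tend to infinity, a subsequence converges locally uniformly to a free motion on $[0,\infty)$ with $\|\Pi\|=1$.

Let $a_1\ge a_2\ge a_3$ be the eigenvalues of $M^{-1}$, with a right-handed orthonormal eigenbasis $v_1,v_2,v_3$. In this basis
$$f_M(\Pi)=(c_1\Pi_2\Pi_3,\ c_2\Pi_3\Pi_1,\ c_3\Pi_1\Pi_2),\qquad (c_1,c_2,c_3)=(a_3-a_2,\ a_1-a_3,\ a_2-a_1). \tag{3}$$
For $\Pi\ne0$, put $n=\Pi/\|\Pi\|$, $\ell=R(q)n$ and
$$F=n^TM^{-1}n-a_2=(a_1-a_2)n_1^2-(a_2-a_3)n_3^2 .$$
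Define the *spin axis* by $a=\operatorname{sgn}(n_1)v_1$ if $F>0$, and by $a=\operatorname{sgn}(n_3)v_3$ if $F<0$. Then $\langle n,a\rangle>0$, and $a$ is constant along any motion on which $F$ does not vanish. Free motions conserve $F$ and $\ell$.

**Lemma 1 (Free motions).** *Consider a free motion on $[0,\infty)$ with $\Pi\neq0$, and $c\in\mathcal S^3$ with $\sup_t d(q(t),c)<\pi$. Then $F\ne0$, $\langle\ell,R(c)a\rangle<0$, and $\sup_t d(q(t),c)>\pi/2$.*

**Lemma 2 (Confined motions are slow).** *There is a constant $L$, depending only on the bounds in Assumption 1, with the following property. If $k\ge1$, and $\|\tau\|\le3k^2$ and $\theta\le\pi/2$ on an interval of length $1/k$, then $\|\Pi\|\le Lk$ on that interval.*

**Proof.** See Appendix A for both lemmas. $\square$

## 3 Derivation of the Open-Loop Maneuvers

Two motions that explain the same readings, with errors at most $\bar\varepsilon$, stay within $2\bar\varepsilon$ of each other. The next lemma extracts information from this fact alone.

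**Lemma 3 (A separating program).** *Let $0\le\beta<\pi$ and $\delta>0$. There are a program $u_*$ on $[0,T_*]$ and a constant $\Lambda$ with the following property. Let two bodies, with inertias $M,M'\in\mathcal M$ and disturbances bounded by $1$, be driven by $u_*$. If $\|\Pi(0)\|\le1$ and $d(q,q')\le\beta$ on $[0,T_*]$, then*
$$\|\Pi'(0)\|\le\Lambda,\qquad \|M-M'\|<\delta .$$

**Proof.** See Appendix B. $\square$

Now fix $M$. Let $B(P)=Df_M(P)$, which is linear in $P$. Let $H$ be the connected matrix group whose Lie algebra $\mathfrak h$ is generated by the matrices $B(P)$. Consider four *ideal moves* on the state $(q,\Pi)$.

- A *kick* adds a given vector to $\Pi$ and leaves $q$ unchanged.
- A *turn* by $g\in\mathcal S^3$, where $\langle g,1\rangle\ge0$, carries $q$ to $qg$ along the short great-circle arc and leaves $\Pi$ unchanged.
- A *map* by $A\in H$ replaces $\Pi$ by $A\Pi$ and leaves $q$ unchanged.
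- A *coast* is a free motion of given duration.

**Lemma 4 (Realization of the moves).** *Fix a move, a bound on the initial momentum and a tolerance. There is a program, independent of the initial state, such that the solution of (1) with $p=0$ ends within the tolerance of the ideal final state, and its attitude stays within the tolerance of the ideal path. Moreover:*

1. *If the principal moments are distinct, then $H=SL(3,\mathbb R)$.*
2. *If exactly two are equal, and the axes are relabeled so that $v_3$ is the symmetry axis, then $\operatorname{diag}(-1,-1,1)\in H$.*

**Proof.** See Appendix C. $\square$

## 4 Attitude Tracking Controller Design

A local law is designed first. It is followed by a braking cycle that works under large noise, and then by a supervisor that joins the two.

### 4.1 Control Objectives

The reading is any function $q_m:[0,\infty)\to\mathcal S^3$ with
$$d(q_m(t),q(t))\le\varepsilon\qquad\text{for all }t\ge0. \tag{4}$$
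The number $\varepsilon$ is the *noise level*. The error may be discontinuous and may depend on the motion, and the sign of $q_m$ is arbitrary. The measured error $y=q_d^{-1}q_m$ satisfies $d(y,e)\le\varepsilon$.

A *controller* acts at decision instants $0=t_0<t_1<\cdots$. At $t_j$ it uses the record of $q_m$ and $q_d$ on $[0,t_j]$ to select $t_{j+1}$ and a bounded measurable torque on $[t_j,t_{j+1})$. A *run* is a closed-loop trajectory satisfying Assumption 1 and (4). It is required that $t_j\to\infty$ in every run at the noise levels considered.

The objective is to bound
$$\mathcal E(t)=\theta(t)+\|\tilde\omega(t)\|^2$$
from every initial state, knowing only an upper bound $\bar\varepsilon<\pi/2$ on the noise level.

### 4.2 Local Attitude-Feedback Controller

Let $x$ and $x_m$ be rotation vectors of $e$ and $y$ of norm at most $\pi$, so that $\|x\|=\theta$. Put $\operatorname{sgn}\xi=\xi/\|\xi\|$ and $\psi(\xi)=\xi/\|\xi\|^{1/2}$, both zero at $\xi=0$. The sampling period is
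$$h(t)=h_0\exp(-\alpha t),\qquad h_0>0,\quad 0\le\alpha\le1 .$$
With $t_{j+1}=t_j+h(t_j)$ and a filter state $z\in\mathbb R^3$, the local law on $[t_j,t_{j+1})$ is
$$\tau=-k^2\big[2\operatorname{sgn}x_m(t_j)+\operatorname{sgn}(x_m(t_j)-z(t_j))\big],\qquad \dot z=k\,\psi(x_m(t_j)-z(t_j)). \tag{5}$$
Define
$$V=\frac{\tilde\omega^TM\tilde\omega}{2k^2}+2\|x\|+\|x-z\| .$$

**Proposition 5 (Local controller).** *There is $\kappa\in(0,1)$, depending only on the bounds in Assumption 1, with the following property. Let $k\ge1/\kappa$, and let $t^0$ be a sampling instant with $V(t^0)\le\kappa$ and $\varepsilon+k^2h(t^0)^2\le\kappa^2$. Then, for as long as (5) is applied,*
$$V(t)\le4\max\Big\{V(t^0)\exp(t^0-t),\ \frac{\varepsilon+k^2h(t)^2}{\kappa}\Big\}. \tag{6}$$

**Proof.** *Step 1: a limit system.* Let $\operatorname{Sgn}$ equal $\operatorname{sgn}$ away from zero and the closed unit ball at zero. Consider
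$$\xi'=v,\qquad Mv'\in-2\operatorname{Sgn}\xi-\operatorname{Sgn}(\xi-\zeta),\qquad \zeta'=\psi(\xi-\zeta). \tag{7}$$
The right side is upper semicontinuous with compact convex values. For such inclusions, a uniform limit of approximate solutions, with vanishing errors in the argument and in the value, is a solution [19, §7].

Let $U=\frac12v^TMv+2\|\xi\|+\|\xi-\zeta\|$. An absolutely continuous function has zero derivative almost everywhere on its zero set. Therefore $U'=-\|\xi-\zeta\|^{1/2}$ almost everywhere. If $U$ is constant on an interval, then $\xi=\zeta$ there. This gives $v=0$, then $0\in2\operatorname{Sgn}\xi+\operatorname{Sgn}0$, and so $\xi=0$ and $U=0$.

Consequently there is $T_1$ such that $U(0)\le1$ implies $U(T_1)\le1/4$, for all $M\in\mathcal M$. Otherwise there would be unit intervals on which $U\in[1/4,1]$ and the decrease of $U$ tends to zero. Their limit would be a solution with constant positive $U$.

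*Step 2: one contraction.* From (1),
$$\|M\dot{\tilde\omega}-\tau\|\le C(1+\|\tilde\omega\|^2). \tag{8}$$
For small $\theta$ and $\varepsilon$, one also has $\|\dot x-\tilde\omega\|\le C\theta\|\tilde\omega\|$ and $\|x_m-x\|\le2\varepsilon$.

The following holds for every sufficiently small $\kappa$. Suppose $k\ge1/\kappa$, and at a sampling instant $V\le\varrho\le\kappa$ and $\varepsilon+k^2h^2\le\kappa\varrho$. Then $V\le2\varrho$ until the first sampling instant at least $T_1\sqrt\varrho/k$ later, and $V\le\varrho/2$ at that instant.

To see this, multiply time by $k/\sqrt\varrho$ and put $\xi=x/\varrho$, $\zeta=z/\varrho$, $v=\tilde\omega/(k\sqrt\varrho)$. Then $U=V/\varrho$. The rescaled reading error is at most $2\kappa$, and the sampling period is at most $\sqrt\kappa$. While $U\le2$, the remaining terms absent from (7) are $O(\varrho+k^{-2})$. Take counterexamples with $\kappa\to0$, stopped if $U$ reaches $2$. They are uniformly Lipschitz, so a subsequence converges to a solution of (7) with $U(0)\le1$. This solution either reaches $U=2$ or has $U(T_1)\ge1/2$, contrary to Step 1.

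*Step 3: iteration.* Take $\kappa$ so small that also $(T_1+1)\kappa\le1/4$. Each contraction then lasts at most $1/4$, and during it $\varrho_*(t)=(\varepsilon+k^2h(t)^2)/\kappa$ falls by less than one half. By induction, the $i$th contraction, starting at $t^i$, applies with
$$\varrho=\max\{2^{-i}V(t^0),\varrho_*(t^i)\}.$$
On $[t^i,t^{i+1}]$ one has $2^{-i}\le2\exp(t^0-t)$ and $\varrho_*(t^i)\le2\varrho_*(t)$. This gives (6). $\square$

### 4.3 Braking Controller

**Proposition 6 (Braking cycle).** *Let $\mu>0$ and $\bar\varepsilon+\mu<\pi/2$. There are $\delta>0$ and $\lambda_0\ge1$ such that, for each $\hat M\in\mathcal M$ and each scale $\lambda\ge\lambda_0$, there is a feedback cycle with finitely many decisions and the following properties. Suppose $\|M-\hat M\|<\delta$, $\varepsilon\le\bar\varepsilon$, and $\|\Pi\|\le\lambda$ at the start. Then:*

1. *The cycle lasts at most $C/\lambda$, with $\|\tau\|\le C\lambda^2$ and $\|\Pi\|\le C\lambda$.*
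2. *At its end, $\|\Pi\|\le\lambda/2$ and $\theta\le\varepsilon+\mu$.*
3. *If it starts with $\theta=\theta_s\le\pi/2$, then $\theta\le\max\{\theta_s,\varepsilon\}+\mu$ throughout.*

**Proof.** Put $\sigma=\mu/4$ and $b=\bar\varepsilon+\mu$. In Steps 1–3 the inertia is known, the reference is constant, $\lambda=1$, and ideal moves act on $(e,\Pi)$. Readings are allowed an error of $\varepsilon+\sigma$.

*Step 1: centering.* Let $G$ be a finite $\sigma$-net of attitudes, represented with nonnegative scalar parts. To *center*, read $y$, select $g\in G$ with $d(g,y^{-1})\le\sigma$, and turn by $g$. Afterwards
$$d(eg,1)=d(e,g^{-1})\le\varepsilon+2\sigma .$$

A geometric fact will be used twice. Suppose $d(e,1)\le\pi/2$, $d(eg,1)<\pi/2$, $\langle e,1\rangle>0$ and $\langle g,1\rangle\ge0$. Then
$$\langle eg,1\rangle>0. \tag{9}$$
Otherwise $e$ and $-eg$ would make angles at most $\pi/4$ and less than $\pi/4$ with $1$, whereas $\langle e,-eg\rangle=-\langle g,1\rangle\le0$. The points of the turn are normalized convex combinations of $e$ and $eg$. Hence $\theta$ along the turn does not exceed its larger endpoint value.

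*Step 2: estimating a nearly constant rate.* A *probe* of length $T$ has $N$ rounds. In round $j$ the body is centered by a turn $g_j$ and then drifts for a time $t_c=T/N$. The drift is a coast unless stated otherwise. It multiplies $e$ on the right by some $\chi_j$. Suppose that, for some $w\in\mathbb R^3$,
$$t_c\sup\|\omega\|\le\sigma,\qquad t_c\|w\|\le\sigma,\qquad \sum_jd\big(\chi_j,\exp(t_cw/2)\big)\le\sigma. \tag{10}$$
By Step 1, $\theta\le\varepsilon+3\sigma$ from the end of the first centering onward.

Call $w'$ *consistent* with the recorded turns if there is a curve that undergoes these turns, has constant body rate $w'$ during the drifts, and stays within distance $b$ of $1$ during the drifts. The vector $w$ is consistent. Indeed, start its curve at the true attitude. By (10) and bi-invariance, the curve is within $\sigma$ of $e$ at the start of each drift. It is therefore within $\varepsilon+4\sigma\le b$ of $1$ during that drift.

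Let $w\ne w'$ both be consistent, with curves $\bar e,\bar e'$. By (9), their signs can be chosen so that both have scalar part at least $\cos(b/2)$ during all drifts. The quaternion $\gamma=\bar e'\bar e^{-1}$ is unchanged by the turns. Put $\nu=(w'-w)/\|w'-w\|$. During the drifts, (2) gives
$$\tfrac{d}{dt}\langle\gamma,\nu\rangle=\tfrac12\|w'-w\|\,\langle\bar e'\nu,\nu\bar e\rangle\ge\tfrac12\|w'-w\|\cos b,$$
because $\bar e'\nu$ and $\nu\bar e$ each make an angle at most $b/2$ with $\nu$. Since $|\langle\gamma,\nu\rangle|\le1$,
$$\|w'-w\|\le\frac{4}{T\cos b}. \tag{11}$$
For each of the finitely many sequences of turns, fix a consistent vector $\hat w$, or $\hat w=0$ if there is none. Under (10), the error $\|\hat w-w\|$ obeys the bound (11).

*Step 3: making the rate nearly constant.* Put $T=32\bar m/\cos b$ and $\sigma_1=\min\{\sigma/T,1/(8\bar m)\}$. Starting from $\|\Pi\|\le1$, a preparation will produce a state whose momentum has a known bound and whose free motion satisfies
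$$\|\omega(t)-\omega(0)\|\le\sigma_1\qquad(0\le t\le T). \tag{12}$$

*Three equal moments.* The rate is constant, and no preparation is needed.

*Three distinct moments.* Apply the map $\operatorname{diag}(1/s,1/s,s^2)$. The conserved quantity $(a_1-a_3)\Pi_1^2+(a_2-a_3)\Pi_2^2$ keeps $\Pi_1$ and $\Pi_2$ of order $1/s$. Since $\|\Pi\|$ is conserved, $\Pi_3^2$ varies by $O(s^{-2})$. By continuity in time, $\Pi_3$ varies by $O(1/s)$. Thus (12) holds for large $s$.

*Exactly two equal moments.* Let $v_3$ be the symmetry axis. Run a probe of length $T'$ in which each drift consists of a coast of duration $t_c/2$, the map $\operatorname{diag}(-1,-1,1)$, and another such coast. Both $\Pi_3$ and $\|\Pi\|$ remain constant. The transverse rates cancel to first order, so $\chi_j=\exp(t_cw/2)+O(t_c^2)$ with $w=a_3\Pi_3v_3$. Hence (10) holds for large $N$. The kick $-\langle\hat w,v_3\rangle v_3/a_3$ then leaves $|\Pi_3|\le4\bar m/(T'\cos b)$, with transverse momentum at most $1$. By (3), the ensuing free motion has $\|\dot\Pi\|\le|c_1\Pi_3|$. Thus (12) holds for large $T'$.

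After the preparation, run a probe of length $T$. Turns do not alter $\Pi$, so (12) and (P2) give (10) for large $N$, with $w=\omega(0)$. Finish with the kick $-M\hat w$. By (11) and (12), the final momentum is at most
$$\bar m\big(\sigma_1+4/(T\cos b)\big)\le1/4 .$$
This ideal cycle ends with $\theta\le\varepsilon+3\sigma$. If $\theta_s\le\pi/2$, it has $\theta\le\max\{\theta_s,\varepsilon+3\sigma\}$ throughout. Its definition does not involve $\varepsilon$.

*Step 4: realization.* Take the ideal cycle designed for $M_0\in\mathcal M$. Whatever the readings are, it selects one of finitely many finite sequences of moves. Replace each move by a program from Lemma 4, run at scale $\lambda$.

Choose these programs accurately enough. By Lemma 4, (P3) and continuous dependence, the following then holds for all $M$ in a neighborhood of $M_0$ and all large $\lambda$. For each of the sequences, compare the actual motion of $(e,\Pi/\lambda)$ with the ideal $M_0$-motion that has the same initial state and the same moves. The attitudes differ by at most $\sigma$ at the ends of the moves. The actual attitude stays within $\sigma$ of the ideal path. The final momenta differ by at most $1/4$.

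Every actual reading is thus within $\varepsilon+\sigma$ of the ideal attitude. So Steps 1–3 apply to the ideal motion, and statements 2 and 3 follow. Statement 1 follows from scaling and (P1).

Finally, cover $\mathcal M$ by finitely many of these neighborhoods. Choose $\delta$ so that every ball of radius $\delta$ in $\mathcal M$ lies in one of them, and assign to $\hat M$ a corresponding cycle. Let $\lambda_0\ge1$ exceed all the finitely many lower bounds on the scale. $\square$

### 4.4 Adaptive Hybrid Attitude-Feedback Controller

The controller has three modes and starts in the first. Its constants are fixed in the proof of Theorem 7. Take $u_*$ and $\Lambda$ from Lemma 3, with $\beta=2\bar\varepsilon$ and the $\delta$ of Proposition 6, and put $J=\int_0^{T_*}(1+\|u_*\|)\,dt$.

**Tracking.** On entry set $z=0$, and apply (5). At the end of each sampling interval, test whether $d(y,1)\le r$ held on the whole closed interval. If it did, continue. At the first failure in the run, go to calibration. At any later failure, go to braking with $\lambda=\lambda_1$.

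**Calibration.** Run $u_*$ successively at the scales $\lambda^{(i)}=(2J+2)^i\max\{1,\sqrt\rho\}$, $i=0,1,\dots$. Accept trial $i$ if some solution of (1) under the same torque stays within $\bar\varepsilon$ of $q_m$ during the trial, and has an inertia $\hat M\in\mathcal M$, a disturbance bounded by $\rho$, and initial momentum of norm at most $\lambda^{(i)}$. On acceptance, store one such $\hat M$ and go to braking with $\lambda=\max\{\lambda_1,(\Lambda+J)\lambda^{(i)}\}$.

**Braking.** Run the cycle of Proposition 6 for $\hat M$ at the scales $\lambda,\lambda/2,\lambda/4,\dots$, as long as the scale is at least $\lambda_0$. Then return to tracking.

**Theorem 7 (Adaptive hybrid attitude-feedback controller).** *Let Assumption 1 hold, and let $0\le\bar\varepsilon<\pi/2$ and $\eta>0$ be given. The constants of the controller, and numbers $C,\bar h>0$, can be chosen from these data so that the following holds. For every $h_0\in(0,\bar h]$, every $\alpha\in[0,1]$ and every initial state $(q(0),\omega(0))$, each run with noise level $\varepsilon\le\bar\varepsilon$ is defined on $[0,\infty)$ and satisfies*
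$$\mathcal E(t)\le C\big[\mathcal E(0)\exp(-t)+\varepsilon+h_0^2\exp(-2\alpha t)\big]\qquad(t\ge0), \tag{13}$$
$$\|\tau(t)\|\le C\big[1+\|\tilde\omega(0)\|^2\exp(-t)\big]\qquad(t\ge0), \tag{14}$$
$$\theta(t)\le\varepsilon+\eta\qquad\text{for all sufficiently large }t. \tag{15}$$

**Proof.** Reduce $\eta$ so that $\bar\varepsilon+\eta<\pi/2$.

*Step 1: choice of constants.* There is $C_1\ge1$, independent of $k\ge1$ and $r\le\pi/4$, with the following property. Suppose $\varepsilon\le r$ and $k^2h_0^2\le r$. If a tracking phase has lasted at least $1/k$ and has passed all tests up to and including a sampling instant $t$, then
$$V(t)\le C_1r. \tag{16}$$

Indeed, $\theta\le2r$ during the phase. By Lemma 2 and (8), the second derivative of $e$ with respect to the time $kt$ is bounded on $[t-1/k,t]$, independently of $k$ and $r$. For a suitable sign of $e$, also $\|e-1\|\le r$. Taylor's formula with a backward step $\sqrt r$ gives $\|\tilde\omega(t)\|/k\le C\sqrt r$. Next, an update of $z$ is a convex combination of $z$ and $x_m$ if $\|x_m-z\|\ge k^2h^2$. Otherwise it ends within $k^2h^2$ of $x_m$. Hence $\|z\|\le2r$, and (16) follows.

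Now put
$$r=\min\{\eta/2,\kappa/C_1\},\qquad \mu=r/20 .$$
Proposition 6 gives $\delta$ and $\lambda_0$. Choose $k\ge1/\kappa$ with $\bar m(\lambda_0/\underline m+W)^2\le2\mu k^2$. Put $\lambda_1=\lambda_0+(L+6+2\rho)k$, and choose $\bar h$ with
$$k^2\bar h^2\le\kappa\mu,\qquad \bar h(\lambda_1/\underline m+W)\le\mu. \tag{17}$$

*Step 2: calibration.* Let $\Pi_c$ be the momentum when calibration starts. By (P1), trial $i$ starts with $\|\Pi\|\le\|\Pi_c\|+\lambda^{(i)}/2$. Once $\lambda^{(i)}\ge2\|\Pi_c\|$, the true motion itself meets the acceptance test. Calibration therefore ends within time $2T_*$, at a scale at most $C(1+\|\Pi_c\|)$.

On acceptance, the selected solution and the true motion are within $2\bar\varepsilon$ of each other. Apply Lemma 3 after rescaling, with the selected solution as the first body. It gives $\|M-\hat M\|<\delta$, and $\|\Pi\|\le(\Lambda+J)\lambda^{(i)}$ at the end of the trial. So Proposition 6 applies to every cycle of the first braking phase. That phase lasts at most $C$ and ends with
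$$\|\Pi\|\le\lambda_0,\qquad \theta\le\varepsilon+\mu. \tag{18}$$

*Step 3: bounds on momentum and torque.* Suppose a tracking phase has lasted at least $2/k$ at time $t$. The tests already passed give $\theta\le\bar\varepsilon+r<\pi/2$ on $[t-2/k,t-1/k]$. Lemma 2 and (P1) then give $\|\Pi(t)\|\le(L+3+\rho)k$. During the first $2/k$ of a phase, $\|\Pi\|$ grows by at most $(6+2\rho)k$.

Hence $\|\Pi\|\le\lambda_1$ throughout any tracking phase that starts with (18). By induction, all later braking phases meet the hypotheses of Proposition 6 and end with (18). Each of them has finitely many decisions, and $h$ is bounded below on bounded intervals. Thus $t_j\to\infty$.

If the first failure occurs before time $2/k$, then $\|\Pi_c\|\le C(1+\|\tilde\omega(0)\|)$, and the first braking phase is over by a time bounded by a constant. If it occurs later, then $\|\Pi_c\|\le\lambda_1$. In these cases, and also if no failure occurs,
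$$\mathcal E(t)+\|\tau(t)\|\le C\big[1+\|\tilde\omega(0)\|^2\exp(-t)\big]. \tag{19}$$
This proves (14). It also proves (13) when $\varepsilon>\kappa\mu$.

*Step 4: attitude accuracy.* If no test fails, then $\theta\le\varepsilon+r$ at all times. Otherwise consider the run after the first braking phase. Every sampling interval of a tracking phase starts with $\theta\le\varepsilon+r$, by (18) or by the preceding test. By (17), $\theta\le\varepsilon+r+\mu<\pi/2$ during that interval. Statements 2 and 3 of Proposition 6 then give $\theta\le\varepsilon+r+2\mu$ during braking. This proves (15).

*Step 5: small noise.* Let $\varepsilon\le\kappa\mu$. The second entry of the maximum in (6) is then at most $2\mu\le\kappa$. Call an instant *safe* if a sampling interval of (5) starts there and $V\le8\mu$. After a safe instant, (6) gives $V\le32\mu$, and so $d(y,1)\le17\mu<r$. No test fails again, and (6) holds forever.

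If $t=0$ is safe, (13) follows from (6), since $\mathcal E\le CV$ and $V(0)\le C\mathcal E(0)$.

Otherwise $\mathcal E(0)$ is bounded below by a positive constant. In this case a safe instant $t_s$ occurs by a time bounded by a constant, for the following reasons. If the first tracking phase continues past the first sampling instant after $1/k$, then $V\le\kappa$ there by (16). By (6), within a further bounded time this phase either ends or reaches a safe instant. If the first phase ends, the second begins within a bounded time. Its start is safe, because (18) gives $V\le\mu+3(\varepsilon+\mu)\le7\mu$.

Since $t_s\le C$ and $\mathcal E(0)\ge1/C$, estimate (13) follows from (19) for $t\le t_s$, and from (6) for $t\ge t_s$. $\square$

**Remark 8 (Comparison and scope).** For $\varepsilon=0$ and $\alpha=1/2$, (13) reads
$$\mathcal E(t)\le C\big(\mathcal E(0)+h_0^2\big)\exp(-t).$$
This is exponential tracking under any disturbance allowed by Assumption 1. For a fixed sampling period, $\alpha=0$, the term $Ch_0^2$ remains.

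The simulations of [1] use $q_m=(q+n\bar v)/\|q+n\bar v\|$ with $\|\bar v\|=1$ and $0\le n\le0.1$. A bound $n\le\bar n<1$ corresponds to $\varepsilon=2\arcsin\bar n$. Theorem 7 therefore covers every $\bar n<1/\sqrt2$.

The theorem is global in the state of the spacecraft, with the controller's memory initialized as stated. The torque bound is finite but may be very large. Calibration happens at most once, but noise can trigger it late, and it involves large rotations. The time from which (15) holds may therefore depend on the run.

## 5 Limits of Performance

**Theorem 9 (Sharpness).** *Consider any controller in the sense of Section 4.1, and let $q_d\equiv1$. The controller may know $M$ and $\varepsilon$.*

1. *If $M$ has at least two equal principal moments, there is a run with noise level $\pi/2$ and a constant disturbance in which $\omega$ is unbounded.*
2. *For every $M$ and every $\varepsilon\le\pi/2$, there is a run with noise level $\varepsilon$ and $\limsup_{t\to\infty}\theta\ge\varepsilon$.*
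3. *For every $M$ and every sufficiently small $\varepsilon>0$, there is a run with noise level $\varepsilon$ and zero initial error in which either $\sup\|\tilde\omega\|>1$ or $\limsup_{t\to\infty}\|\tilde\omega\|^2\ge\rho\varepsilon/(16\bar m)$.*
4. *Let $\bar m>2\underline m$, $M=\operatorname{diag}(\bar m,\bar m,\underline m)$, and*
$$\theta_c:=\frac\pi2+\arcsin\frac{\underline m}{\bar m-\underline m}<\varepsilon\le\pi .$$
*Suppose $\omega$ decays exponentially in some run with $q_m=q$ and $p=0$. Then $\omega$ is unbounded in some run with $\langle q_m,q\rangle\ge\cos(\varepsilon/2)$ for all $t$.*

**Proof.** In each part, two motions share the same readings and hence the same torque.

(1) Let $v_3$ be a symmetry axis. Drive two copies from the same state with $p=\pm\rho v_3$, and let $q_m(t)$ be a midpoint of their attitudes. Since $d\le\pi$, the reading is within $\pi/2$ of both. By (3), their values of $\Pi_3$ differ by $2\rho t$. At least one is unbounded.

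(2) Let $g$ be a rotation by $\varepsilon$, and take a run with $q_m=gq$. Then $q'=g^2q$ solves (1) with the same inputs, and $d(q_m,q')=\varepsilon$. Since $d(q,q')=2\varepsilon$, the two attitude errors add up to at least $2\varepsilon$ at all times.

(3) Let $v$ be a unit vector, $\phi(t)=\varepsilon\sin^2\nu t$ and $\nu^2=\rho/(4\bar m\varepsilon)$. Take the run with zero initial error, $p=0$ and $q_m=\exp(\phi v/2)q$. Assume $\|\omega\|\le1$ throughout, since otherwise the claim holds.

The curve $q'=q_m$ has zero initial error and rate $\omega'=\omega+\dot\phi R(q)^Tv$. It solves (1) with the same torque and with a disturbance satisfying
$$\|p'\|\le\bar m\big(|\ddot\phi|+3|\dot\phi|+\dot\phi^2\big)\le\rho/2+O(\sqrt\varepsilon).$$
For small $\varepsilon$ it is therefore a run with exact readings. Finally, $\limsup\|\omega'-\omega\|=\frac12\sqrt{\rho\varepsilon/\bar m}$, so one of the two runs has the stated rate error.

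(4) Mark the given run by a star. Let $v_1,v_2,v_3$ be the coordinate axes. For $t\ge t_1$, put $\phi=\rho(t-t_1)^2/(4\bar m)$ and
$$c(t)=\exp(-\phi v_3/2)\exp(\theta_cv_1/2)\exp(\phi v_3/2).$$
The scalar part of $c$ is always $\cos(\theta_c/2)$. Its body rate is $\omega_c=\dot\phi(v_3+n)$, where $n=-R(c)^Tv_3$ has third component $\underline m/(\bar m-\underline m)$. Hence $X:=M\omega_c=\bar m\dot\phi\,n$ and $R(c)X=-\bar m\dot\phi v_3$. By (P1), $\|\dot X-f_M(X)\|=\rho/2$.

Define a second motion as follows. Up to $t_1$, let $q=gq^*$, with the constant $g$ chosen so that $q(t_1)=q^*(t_1)c(t_1)$. After $t_1$, let its momentum be $\Pi^*+X$. This motion solves (1) with the torque $\tau^*$. Its disturbance is zero before $t_1$ and is
$$p=\dot X-f_M(X)-B(\Pi^*)X$$
afterwards. Since $\|X\|=\rho(t-t_1)/2$ and $\Pi^*$ decays exponentially, $\|p\|\le\rho$ for large $t_1$.

Apply (P2) to the pair $q$, $q^*(t_1)c$ and to the pair $q^*$, $q^*(t_1)$. For large $t_1$ this gives, at all times,
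$$2\arccos\langle q,q^*\rangle\le\theta_c+2\int_{t_1}^\infty\|\omega^*\|\,dt\le\varepsilon .$$
Thus $q_m=q^*$ is an allowed reading of the second motion, whose momentum is unbounded. $\square$

**Remark 10 (The threshold).** The class $\mathcal M$ always contains symmetric bodies. By Theorem 7 and part 1, an estimate of the form (13) is therefore achievable under Assumption 1 if and only if $\bar\varepsilon<\pi/2$. Part 2 shows that $\varepsilon$ in (15) cannot be lowered, and part 3 shows that the rate estimate has the optimal order.

Part 4 concerns sensors that also report the correct sign of the quaternion. Since $\theta_c\to\pi/2$ as $\bar m/\underline m\to\infty$, no threshold above $90^\circ$ is valid for all inertia bounds, even with such sensors. No claim is made that $90^\circ$ is the limit for a class containing only asymmetric bodies.

## 6 Conclusions

With known bounds on the inertia, the disturbance and the desired motion, and with no prescribed torque limit, a global input-to-state tracking estimate is achievable from attitude readings alone exactly when the noise bound is below $90^\circ$. Below this threshold, the ultimate pointing error can be made to exceed the sensor error by as little as desired. The construction proves what is achievable and is not tuned for flight use. Explicit constants, prescribed torque limits and the threshold for purely asymmetric classes are not settled here.

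## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A steady rotation carries $q(0)$ to $-q(0)$. So $\langle q,c\rangle$ vanishes along it, and the hypothesis excludes such motions.

Suppose $F=0$. If $c_2=0$, or if $n_1n_3=0$ at some time, then (3) and $F=0$ show that the rotation is steady. Otherwise $\dot n_2=\|\Pi\|c_2n_1n_3$ has a constant sign. Since $n_2$ is bounded, $n_1n_3\to0$ along a sequence of times. A subsequence of the corresponding time shifts converges to a steady rotation with the same bound on $d(q,c)$, which is impossible. Thus $F\ne0$.

The map $\xi\mapsto-\ell\xi a$ is an orthogonal involution of $\mathbb R^4$. Its eigenspaces
$$Z_\pm=\{\xi:\ell\xi=\pm\xi a\}$$
are nonzero, because $a$ can be rotated to $\pm\ell$. They are invariant under left multiplication by $\ell$, so both are planes. The projections $\xi_\pm$ of a unit quaternion satisfy
$$\|\xi_\pm\|^2=\tfrac12\big(1\pm\langle\ell,R(\xi)a\rangle\big).$$
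Since $\langle\ell,R(q)a\rangle=\langle n,a\rangle>0$, one has $\|q_+\|>1/\sqrt2>\|q_-\|$.

Also $\ell q_+=\frac12q(n+a)$. The angular speed of $q_+$ in the plane $Z_+$ is therefore
$$\frac{\langle\dot q,\ell q_+\rangle}{\|q_+\|^2}=\frac{\langle\omega,n\rangle+\langle\omega,a\rangle}{2(1+\langle n,a\rangle)}\ge\frac{\|\Pi\|}{4\bar m}.$$
Here $\langle\omega,a\rangle>0$ because $a$ is a principal axis. So $q_+$ points in every direction of $Z_+$ in turn.

When $q_+\perp c_+$, one has $|\langle q,c\rangle|\le\|q_-\|<1/\sqrt2$, that is, $d(q,c)>\pi/2$. Finally, suppose $\langle\ell,R(c)a\rangle\ge0$. Then $\|c_+\|\ge\|c_-\|$, so $\langle q,c\rangle$ has the sign $\pm$ when $q_+$ points along $\pm c_+$. It must then vanish at some time, contrary to the hypothesis. $\square$

*Proof of Lemma 2.* On the interval, $\|\Pi\|$ changes by at most $(3+\rho)k$. If the lemma failed, there would be a sequence of such motions whose initial momentum norms $\lambda$ satisfy $\lambda/k\to\infty$. Rescale by $\lambda$ as in (P3). The inputs and the desired rate tend to zero, and the durations tend to infinity. A subsequence converges to a free motion with $\|\Pi\|=1$ that stays within $\pi/2$ of a fixed attitude. This contradicts Lemma 1. $\square$

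## Appendix B. Proof of Lemma 3

*Step 1: excluding a fast second body.* Fix $M_0\in\mathcal M$ with principal axes $v_1,v_2,v_3$. Take a program on $[0,T]$ that, from rest, makes this body perform one full rest-to-rest revolution about each axis. Its attitude $c(t)$ passes through $c(0)$ and, up to sign, through each $c(0)v_i$. The four rotation matrices add up to zero, because $R(v_i)=2v_iv_i^T-I$.

We claim that, for some $\kappa_0>0$, no pair driven by this program stays within $\beta$ if
$$\|M-M_0\|,\ \|\Pi(0)\|,\ \sup\|p\|\le\kappa_0,\qquad \sup\|p'\|\le1,\qquad \|\Pi'(0)\|\ge1/\kappa_0 .$$
Otherwise take counterexamples with $\kappa_0\to0$. Along a subsequence, $M'$ converges and the first attitudes converge uniformly to a curve $c(t)$ as above. For the second bodies, $\ell$ and $F$ change at rate $O(1/\|\Pi'\|)$. Along a further subsequence, they converge uniformly to constants $\ell_\infty$ and $F_\infty$.

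Fix $t<T$ and rescale the second bodies at time $t$. A subsequence converges to a free motion that stays within $\beta$ of $c(t)$. Lemma 1 gives $F_\infty\ne0$. So the spin axes of the second bodies are eventually constant on $[0,T]$, and we may assume that they converge to a vector $a$. For every $t<T$, this $a$ is the spin axis of the limiting free motion. Lemma 1 now gives $\langle\ell_\infty,R(c(t))a\rangle<0$ for every $t<T$. Adding over the four attitudes gives $0<0$, which proves the claim.

Cover $\mathcal M$ by finitely many of the open balls of radius $\kappa_0(M_0)$ about $M_0$. Run their programs one after another. By (P1), the momentum of the first body at the start of each program has a bound determined by the preceding programs. Choose each scale, at least $1$, so large that this bound and the disturbance are at most the corresponding $\kappa_0$ after rescaling. The program whose ball contains $M$ then bounds $\|\Pi'\|$ at its start. By (P1), $\|\Pi'(0)\|\le\Lambda$ for a fixed $\Lambda$.

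*Step 2: separating two given inertias.* Let $M\ne M'$, and let both bodies start at rest without disturbances. We construct a program on some $[0,T]$ such that, for all initial attitudes,
$$\big|\langle q,q'\rangle(T)+\langle q,q'\rangle(0)\big|<\cos(\beta/2). \tag{B.1}$$
This excludes $d(q,q')\le\beta$ on $[0,T]$, since $\langle q,q'\rangle$ would then keep its sign and have modulus at least $\cos(\beta/2)$.

Put $K=M'^{-1}-M^{-1}$. If $K$ is a multiple of the identity, apply a constant torque along a common principal axis until the two rotation angles differ by $2\pi$. The left side of (B.1) is then zero.

Otherwise let $u_i$ be orthonormal eigenvectors of $K$, with eigenvalues $k_i$. For $Q=u_i\pm u_j$,
$$Q\times KQ=\pm(k_j-k_i)\,u_i\times u_j .$$
At least two of the three eigenvalue differences are nonzero. So there are $Q_1,\dots,Q_4$ such that the vectors $Q_i\times KQ_i$ are a basis of a plane $\mathcal V$ together with its negatives.

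Let $v\in\mathcal V$ be a unit eigenvector of the compression of $M'^{-1}$ to $\mathcal V$. Then $M'^{-1}v$ is a combination of $v$ and the normal of $\mathcal V$, so $f_{M'}(v)\in\mathcal V$. Hence
$$v-t^2f_{M'}(v)=\sum_{i=1}^4w_i(t)\,Q_i\times KQ_i \tag{B.2}$$
with continuous $w_i\ge0$. Choose $T$ with $T^2\|M'^{-1}v\|/2=2\pi$.

Let $P_N$ cycle with period $1/N$ through the eight values $\pm2\sqrt{w_i(t)}\,Q_i$, spending equal time on each. Smooth it, with $L^1$ error tending to zero, so that it stays uniformly bounded and $P_N(0)=0$. Then $P_N$ tends weakly to zero, and $P_N\times KP_N$ tends weakly to (B.2).

Apply $u=\dot P_N-f_M(P_N)$. The first body has $\Pi=P_N$. For the second, $X=\Pi'-P_N$ satisfies
$$\dot X=f_{M'}(X)+Df_{M'}(P_N)X+P_N\times KP_N .$$
This equation and both kinematic equations are affine in the input $(P_N,P_N\times KP_N)$. For smooth input-affine systems, weak convergence of uniformly bounded inputs implies uniform convergence of solutions on any compact interval on which the limit solution exists [20, Theorem 1].

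In the limit $q$ is constant and $X=tv$. So the second body makes exactly one revolution about $M'^{-1}v$, and $q'(T)=-q'(0)$. Thus (B.1) holds for large $N$.

*Step 3: all pairs at once.* Inequality (B.1) persists for nearby inertias, small initial momenta and small disturbances. Cover the compact set $\{(M,M')\in\mathcal M^2:\|M-M'\|\ge\delta\}$ by finitely many such neighborhoods. After the programs of Step 1, both momenta have known bounds. Append the programs of Step 2 at successively large enough scales, as before. The resulting program is $u_*$. $\square$

## Appendix C. Proof of Lemma 4

A coast uses $u=0$. A kick by $v$ is the limit of $u=v/s$ on $[0,s]$ as $s\to0$. It remains to treat turns and maps.

Let $E_{ij}$ be the matrix units in the principal basis, and put $B_i=B(v_i)$. By (3),
$$B_1=c_2E_{23}+c_3E_{32},\qquad B_2=c_3E_{31}+c_1E_{13},\qquad B_3=c_1E_{12}+c_2E_{21},$$
and $[B_1,B_2]=c_3(c_2E_{21}-c_1E_{12})$.

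If the moments are distinct, all $c_i$ are nonzero. Then $E_{12},E_{21}\in\mathfrak h$, and cyclic permutation gives $\mathfrak h=\mathfrak{sl}(3,\mathbb R)$. If, after relabeling, $a_1=a_2\ne a_3$, then $\mathfrak h$ is spanned by $E_{13}$, $E_{23}$ and $E_{12}-E_{21}$. This algebra is solvable, and $H$ contains the rotations about $v_3$. If all moments are equal, $\mathfrak h=0$. This proves statements 1 and 2. In none of the cases is $\mathfrak{su}(2)$ a quotient of $\mathfrak h$.

Consider, on $\mathcal S^3\times H$, the system
$$\dot g=\tfrac12gM^{-1}P,\qquad \dot A=B(P)A, \tag{C.1}$$
with input $P\in\mathbb R^3$. It is right-invariant in the variables $(g^{-1},A)$. The Lie algebra $\mathfrak g$ generated by the pairs $(-\frac12M^{-1}P,B(P))$ projects onto both $\mathfrak{su}(2)$ and $\mathfrak h$. Hence $\{\xi:(\xi,0)\in\mathfrak g\}$ is an ideal of the simple algebra $\mathfrak{su}(2)$. If it were zero, then $\mathfrak g\cong\mathfrak h$, and $\mathfrak{su}(2)$ would be a quotient of $\mathfrak h$. Therefore $\mathfrak g=\mathfrak{su}(2)\oplus\mathfrak h$.

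The Chow–Rashevskii theorem [16] states that, for a bracket-generating driftless system on a connected manifold, any two points are joined by a trajectory with piecewise constant input. Apply it on $\mathcal O\times H$. For a turn by $\bar g$, let $\mathcal O$ be a thin connected open neighborhood of the arc from $1$ to $\bar g$, and join $(1,I)$ to $(\bar g,I)$. For a map by $\bar A$, let $\mathcal O$ be a small ball about $1$, and join $(1,I)$ to $(1,\bar A)$. With an arbitrarily small error in the trajectory, the input may be taken smooth on $[0,1]$ and zero at both ends.

Put $P_s(t)=s^{-1}P(t/s)$, and apply $u=\dot P_s-f_M(P_s)$ on $[0,s]$. The vector $X=\Pi-P_s$ equals $\Pi$ at both ends. In the time $t/s$,
$$X'=B(P)X+sf_M(X),\qquad q'=\tfrac12qM^{-1}(P+sX).$$
As $s\to0$, the solution converges to $X=A\,\Pi(0)$ and $q=q(0)g$, where $(g,A)$ is the trajectory of (C.1). The convergence is uniform in time and over bounded initial momenta. This realizes the turn and the map. $\square$
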